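\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Continuous Attractors of Arbitrary Dimension in Two-Dimensional Neural Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which compact manifolds can be stored robustly by an infinite two-dimensional neural field of Amari type with symmetric, translationally invariant couplings. Take any network on the $n$-torus with an analytic increasing response, an even analytic coupling and a nondegenerate, stable, even bump. We lay its neurons on the plane by a generic linear map and cut off the couplings smoothly at a large finite distance. The resulting sheet still has an exact $n$-torus of stationary states. This torus attracts all perturbations whose Fourier transform has small total mass, and the state tracks a weak $n$-dimensional stimulus. For the logistic response, tori of every dimension $n\ge2$ also occur with rotationally invariant couplings of finite range. Conversely, a compact continuous attractor whose states persist when a weak additional layer of neurons is added must be a torus of quasiperiodic patterns. Spheres and the rotation group $SO(3)$ cannot be stored in this robust sense.
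\end{abstract}

\section{Introduction}

A continuous attractor neural network (CANN) represents a continuous variable by a manifold of neutrally stable stationary states \cite{Amari77,Khona22}. Such networks are standard models for the coding of orientation \cite{BenYishai95}, head direction \cite{Zhang96} and position \cite{Samsonovich97,Burak09}. Neutral stability lets them hold any value without drift, and lets a weak stimulus move the stored value \cite{Fung10}. It is usually secured by translational invariance of the couplings, so that the attractor has the dimension of the space in which the neurons are arranged.

The cortex is essentially a sheet. In their study of two-dimensional CANNs, Fung, Wong and Wu \cite{Fung09} remarked that an attractor of higher dimension would be hard to wire on a sheet without interference, and suggested that the brain combines low-dimensional networks in layers instead. The difficulty can be made concrete. Preferred stimuli from an $n$-dimensional space can be assigned to points of the plane, as in models of cortical maps \cite{Durbin90}, but neurons with similar preferences then lie far apart. Removing the long connections perturbs the network, and a perturbed continuous attractor typically breaks into isolated states with drift between them \cite{Zhang96,Sagodi24}. The plane appears to have only two translations with which to prevent this. Modular codes \cite{Klukas20} avoid the problem by using several networks.

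Quasiperiodic patterns suggest another route. Their translates are dense in a torus of higher dimension, whose extra directions are the phasons of quasicrystal physics \cite{Bak85}. They have been studied through truncated energies and amplitude equations \cite{Lifshitz97,Echebarria01}, and found numerically in a neural field \cite{Gokce20}. Exact solutions involve small divisors. Steady quasipatterns of small amplitude have been constructed for Swift--Hohenberg equations \cite{Braaksma17,Iooss22}, and time-dependent ones in greater generality \cite{Melbourne24}. These works do not prove that an exact quasipattern is stable, as a memory must be.

In this paper we show that the dimension of the sheet does not limit the dimension of a robust attractor, although it does restrict its topology. Every analytic CANN on the $n$-torus with a nondegenerate, stable, even bump can be folded onto the plane with couplings of finite range, without any drift and with its tracking ability intact. The bump may have any amplitude. For logistic neurons, an $n$-torus can even be stored with couplings that depend only on distance. We also prove that tori are the only compact attractors that are robust in the sense defined below.

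Several ingredients are borrowed. The stationary states come from a Newton scheme with an approximate inverse, as in KAM theory \cite{Zehnder75,Moser88}. Slowly modulated phases are familiar from the theory of periodic patterns \cite{Schneider96,Doelman09}. Spaces of Fourier transforms of measures were used for pattern formation in \cite{Melbourne99}, and our time-integrated estimate is in the spirit of \cite{Lei11}.

\section{The Model}

The synaptic input $U(x,t)$ of the neuron at $x\in\R^2$ obeys
\begin{equation}
\partial_tU=-U+J*f(U)+I^{\rm ext}.
\label{eq:sheet}
\end{equation}
Throughout, $f$ is real analytic on $\R$ with $f'>0$, and $J$ is real and even with $\int(1+|x|^2)|J|\,dx<\infty$. We write $\hat J(p)=\int J(x)e^{-\ii p\cdot x}dx$. Unless stated otherwise, $I^{\rm ext}=0$.

Distances are measured in the Banach algebra $\cB$ of functions $h(x)=\int e^{\ii p\cdot x}d\mu(p)$, where $\mu$ is a finite complex measure and $\|h\|$ is its total variation. This norm dominates the supremum norm. The space contains localized functions, such as those in $H^2(\R^2)$, and all absolutely convergent sums of plane waves with arbitrary wave vectors.

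A \emph{continuous attractor} is a compact connected $C^1$ submanifold $\cM\subset\cB$, without boundary, of real stationary states, such that every solution starting close enough to $\cM$ stays close and converges to a point of $\cM$. To define robustness, we add a weak, fast layer of neurons, reciprocally connected to the sheet:
\begin{equation}
\partial_tU=-U+J*f(U)+\varepsilon\,\Gamma*\bigl(\Gamma*f(U)\bigr)^r .
\label{eq:layer}
\end{equation}
We call $\cM$ \emph{robust} if, for every real even $\Gamma\in C_c^\infty(\R^2)$ and every integer $r\ge1$, each state of $\cM$ lies within $O(\varepsilon)$ of a stationary state of Eq.~(\ref{eq:layer}) as $\varepsilon\to0$.

The network that we wish to place on the sheet lives on $\T^n=(\R/2\pi\Z)^n$:
\begin{equation}
\partial_tV=-V+W\star f(V),\qquad W(\theta)=\sum_{m\in\Z^n}w_me^{\ii m\cdot\theta}.
\label{eq:torus}
\end{equation}
Here $W$ is real, even and analytic. The convolution $\star$ and the mean $\langle\cdot\rangle$ use the normalized measure, and $\partial$ is the gradient in $\theta$. A \emph{stable bump} is an even stationary state $V_*$, fixed by no nonzero translation, for which the operator
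\[
Th=W\star\bigl(f'(V_*)h\bigr)
\]
has at most $n$ eigenvalues in $[1,\infty)$, counted with multiplicity. This operator is compact, and self-adjoint for the weight $f'(V_*)$. The $n$ functions $\partial_iV_*$ are independent eigenfunctions with eigenvalue 1. The condition therefore says that every distortion other than a shift decays.

The neuron at $x$ is given the preferred stimulus $Kx\in\T^n$, where $K$ is a real $n\times2$ matrix. Put $\kappa_m=K^{\mathsf T}m$ and $|m|=\sum|m_i|$. We call $K$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$ and $\inf_{m\ne0}|m|^n|\kappa_m|>0$. Almost every $K$ is generic.

\begin{theorem}\label{th:fold}
Let $n\ge1$, let $V_*$ be a stable bump of Eq.~(\ref{eq:torus}), and let $K$ be generic. Let $E\in C_c^\infty(\R^2)$ be an even probability density with $\hat E\ge0$. For all sufficiently large $\ell$, the sheet with coupling
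\begin{equation}
J(x)=\ell^{-2}E(x/\ell)\,W(Kx)
\label{eq:cut}
\end{equation}
has a robust continuous attractor
\begin{equation}
\cM=\{V(Kx-z):z\in\T^n\},
\label{eq:M}
\end{equation}
in which different $z$ give different states. The profile $V$ is even and real analytic, and tends to $V_*$ with all derivatives as $\ell\to\infty$.
\end{theorem}

\begin{theorem}\label{th:iso}
Let $f(u)=1/(1+e^{-u})$, let $n\ge2$, and let $K$ be generic. There is a rotationally invariant $J\in C_c^\infty(\R^2)$ for which the sheet has a robust continuous attractor (\ref{eq:M}), with $V$ even and real analytic and with different $z$ giving different states.
\end{theorem}

In both theorems, such an attractor exists, with the same $K$, for every even coupling sufficiently close to $J$ in the norm $\int(1+|x|^2)|J|\,dx$. To describe tracking, define
\[
M_V=\bigl\langle f'(V)\,\partial V\,\partial V^{\mathsf T}\bigr\rangle,\qquad
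g(\zeta)=M_V^{-1}\bigl\langle f'(V)\,\partial V\;V(\cdot+\zeta)\bigr\rangle .
\]

\begin{theorem}\label{th:track}
In the networks of Theorems \ref{th:fold} and \ref{th:iso}, let $I^{\rm ext}=\alpha V(Kx-z_0(\alpha t))$, where $z_0:[0,t_1]\to\T^n$ is piecewise $C^1$ with finitely many jumps. Let $z$ solve $\dot z=g(z_0-z)$, and let $U(x,0)=V(Kx-z(0))$. Then, as $\alpha\downarrow0$,
\[
\sup_{0\le t\le t_1/\alpha}\bigl\|U(x,t)-V(Kx-z(\alpha t))\bigr\|=O(\alpha).
\]
\end{theorem}

\begin{theorem}\label{th:conv}
Every robust continuous attractor of Eq.~(\ref{eq:sheet}) of dimension $n\ge1$ is an $n$-torus of the form (\ref{eq:M}), for some $n\times2$ matrix $K$ and some continuous $V$ on $\T^n$.
\end{theorem}

Lemma~\ref{lem:bump} below provides stable bumps in every dimension for the logistic response. For that response, the manifolds of positive dimension that occur as robust continuous attractors are therefore exactly the tori.

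\section{Solution to the Model}

We first prove a general criterion, and then verify it for the two kinds of coupling. Rescale $x$ by a large factor $\ell$, which does not change norms in $\cB$. Then $\theta=\ell Kx$, and the mode $e^{\ii m\cdot\theta}$ has wave vector $k_m=\ell\kappa_m$. Genericity has three consequences:
\begin{itemize}
\item[(G1)] The map $B\mapsto\mathrm{tr}(K^{\mathsf T}BK)$ is injective on rational symmetric matrices. In particular, $|\kappa_m|=|\kappa_{m'}|$ only if $m=\pm m'$.
\item[(G2)] The vectors $\kappa_m$ and $\kappa_{m'}$ are parallel only if $m$ and $m'$ are.
\item[(G3)] The set $K\R^2$ is dense in $\T^n$.
\end{itemize}

Let $\cA_\sigma$ be the algebra of Fourier series on $\T^n$ with norm $\|h\|_\sigma=\sum|h_m|e^{\sigma|m|}$. Substituting $\theta=\ell Kx$ embeds $\cA_0$ isometrically in $\cB$. The operators $\nabla$, $\Delta$ and $D=-\ii\nabla$ act in $x$, so that $b(D)$ multiplies $h_m$ by $b(k_m)$. On all these spaces $b(D)$ has norm at most $\sup|b|$. The norm of a vector is the sum of the norms of its components. We fix a smooth radial cutoff $0\le\chi\le1$, supported in the open unit disc and equal to 1 on the disc of radius $1/2$.

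\subsection{Distortion Modes of a Reference Network}

A \emph{reference network} consists of the following data:
\begin{itemize}
\item a finite set $S=-S\subset\Z^n$ and an even coupling $\sum_{s\in S}w_se^{\ii s\cdot\theta}$ with a stable bump $V^0$;
\item a radius $R\ge1$;
\item for each large $\ell$, a real even $j\in C_c^\infty(\R^2)$, supported within distance $R$ of the circles $|p|=|k_s|$, with $j(k_s)=w_s$ and $\nabla j(k_s)=0$ for $s\in S$.
\end{itemize}
Put $\rho=f(V^0)$, $c=f'(V^0)$ and $\psi=\partial\rho$. We identify $\mathbb C^S$ with the trigonometric polynomials with frequencies in $S$, which include $V^0$. On this space define
\begin{equation}
\sC=(c_{s-s'}),\qquad \sL(q)=1-\mathrm{diag}\bigl(j(k_s+q)\bigr)\sC,\qquad
\Pi a=\partial V^0\cdot M_{V^0}^{-1}\langle\psi a\rangle .
\end{equation}
The matrix $\sL(q)$ governs distortions of the bump that are modulated along the sheet with wave vector $q$. It is self-adjoint for $(a,b)=\langle c\,\bar ab\rangle$. Moreover $\sL(0)\ge0$, and $\Pi$ is the orthogonal projection onto its kernel.

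Let $\Omega_0$ be the union of the closed discs of radius $R$ about the $k_s$, $s\in S$. These are disjoint for large $\ell$. Let $\Omega_1=\mathrm{supp}\,j\setminus\Omega_0$, and let $\Omega_2$ be the rest of the plane. We assume that there are $C_0$ and $\sigma_0\in(0,1]$ such that the following hold for all large $\ell$.
\begin{itemize}
\item[(H0)] The quantities $\|j\|_{C^2}$, $\|V^0\|_{2\sigma_0}$ and $|M_{V^0}^{-1}|$ are at most $C_0$, and $\|f^{(i)}(V^0)\|_{2\sigma_0}\le i!\,C_0^{i+1}$ for all $i\ge0$.
\item[(H1)] For $|q|\le R$, in each norm $|a|=\sum_s|a_s|e^{\sigma|l+s|}$ with $l\in\Z^n$ and $0\le\sigma\le\sigma_0$,
\[
|a-\Pi a|+\min(|q|^2,1)\,|\Pi a|\le C_0|\sL(q)a| .
\]
For $\sigma=0$ we also have $\int_0^\infty|\sL(q)e^{-t\sL(q)}a|\,dt\le C_0|a|$.
\item[(H2)] For every $p\in\Omega_1$, \ $\sum_{l:\,p+k_l\in\Omega_1}|j(p+k_l)|\,|c_l|\,e^{\sigma_0|l|}\le1/2$.
\end{itemize}
By (H0) and Taylor's series, $h\mapsto f(V^0+h)$ is bounded and holomorphic on a fixed ball in $\cB$ and in each $\cA_\sigma$, $0\le\sigma\le2\sigma_0$. For a fixed $V^0$, the bounds on $f^{(i)}(V^0)$ follow from Cauchy's estimates when $\sigma_0$ is small.

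\begin{proposition}\label{prop}
Assume (H0)--(H2). There are $\delta_*,C>0$, depending only on $C_0$, $\sigma_0$ and $K$, with the following property. Let $0<\delta\le\delta_*$, and let $\ell$ be large, depending on $\delta$ and on the reference network. If $\|\hat J-j\|_{C^2}\le\delta$, then the sheet has a robust continuous attractor $\{V(\theta-z)\}$ of dimension $n$, with $V$ real and even and $\|V-V^0\|_{\sigma_0/2}\le C\delta$.
\end{proposition}

The proof runs to the end of section~\ref{sec:stab}. In it, $C$ depends only on $C_0$, $\sigma_0$ and $K$.

The operator $h\mapsto j(D)(ch)$ sends the wave vector $p$ to $p+k_l$ with weight $j(p+k_l)c_l$. Delete the transitions between $\Omega_0$ and $\Omega_1$, in both directions. Also delete the transitions $k_s+q\to k_{s'}+q'$ within $\Omega_0$ that have $q'\ne q$. Call the result $T^0$, and put $\cL^0=1-T^0$.

For each fixed $l$, nothing is deleted once $\ell$ is large. Indeed, if $k_s+q\in\Omega_0$ and $k_{s\pm l}+q\in\Omega_0\cup\Omega_1$, then $|k_{s\pm l}|$ is within $2R$ of some $|k_{s'}|$. For large $\ell$, (G1) forces $s\pm l\in S$, so that the transition stays in $\Omega_0$ and preserves $q$. Since $c\in\cA_{\sigma_0}$, it follows that
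\begin{equation}
\|j(D)c-T^0\|\to0\qquad(\ell\to\infty)
\label{eq:T0}
\end{equation}
on $\cB$, and on $\cA_\sigma$ uniformly for $0\le\sigma\le\sigma_0$.

We split a perturbation $h$ into a local shift $Ph$ and a distortion $Qh$:
\begin{equation}
Ph=1_{|D|\le1}\,M_{V^0}^{-1}\sum_{s\in S}\psi_{-s}e^{-\ii s\cdot\theta}h,\qquad
Qh=h-\partial V^0\cdot Ph,\qquad [h]=\|\Delta Ph\|+\|Qh\| .
\end{equation}
Both $P$ and $Q$ are bounded by $C$. On the amplitudes $a=(a_s)$ of $h$ at the points $k_s+q$, the operator $\partial V^0\cdot P$ acts as $\Pi$ if $|q|\le1$, and it vanishes elsewhere.

Write $[h]_\sigma$ for the same seminorm in $\cA_\sigma$. Let $Z_\sigma$ be the Banach space of formal Fourier series with $[h]_\sigma<\infty$ and $\langle Ph\rangle=0$. Since $|k_l|\ge C^{-1}|l|^{-n}$,
\begin{equation}
\|Ph\|_{\sigma-\eta}\le C\eta^{-2n}[h]_\sigma\qquad(h\in Z_\sigma,\ 0<\eta\le\sigma).
\label{eq:loss}
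\end{equation}
This is the only place where small divisors enter.

\begin{lemma}\label{lem:lin}
(i) In $\cB$, solutions of $h_t+\cL^0h=F$ satisfy, for every $t$,
\[
\int_0^t\bigl(\|h_t\|+[h]\bigr)\le C\Bigl(\|h(0)\|+\int_0^t\|F\|\Bigr).
\]
(ii) For $0<\sigma\le\sigma_0$, the map $(h,\lambda)\mapsto\cL^0h+\lambda\cdot\partial V^0$ is an isomorphism from $Z_\sigma\times\mathbb C^n$ onto $\cA_\sigma$, and its inverse is bounded by $C$.
\end{lemma}

\begin{proof}
Let $h^{(i)}$ be the part of $h$ with wave vectors in $\Omega_i$. The norms of the three parts add, and the system is triangular. On $\Omega_2$ we have $(\cL^0h)^{(2)}=h^{(2)}$, and $h^{(2)}$ enters the other two equations through bounded operators. These two equations are otherwise uncoupled. By (H2), the diagonal block on $\Omega_1$ is within $1/2$ of the identity. The diagonal block on $\Omega_0$ acts by $\sL(q)$ on the amplitudes at the points $k_s+q$.

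For (i), the blocks on $\Omega_2$ and $\Omega_1$ generate exponentially decaying semigroups, which bounds $\int(\|h^{(1)}\|+\|h^{(2)}\|)$. On $\Omega_0$ the amplitudes form a vector measure $a(q)\,d\mu(q)$, with $\mu\ge0$, whose norm is $\int|a|\,d\mu$. Duhamel's formula and the second part of (H1) bound $\int\|\sL(D)h^{(0)}\|$. The first part of (H1) then bounds $\int[h]$, and the equation bounds $\int\|h_t\|$.

For (ii), solve first on $\Omega_2$ and then on $\Omega_1$. In $\Omega_0$ we have $q=k_l$, and the amplitudes are those of the modes $l+s$. For $l\ne0$, invert $\sL(q)$ using (H1). For $l=0$, the component of the right side in the range of $\Pi$ determines $\lambda$, and $\sL(0)$ is inverted on $\ker\Pi$. Each step has a unique solution. The map itself is bounded because $\sL(q)\partial V^0$ has components $(w_s-j(k_s+q))\psi_s=O(|q|^2)\psi_s$.
\end{proof}

\subsection{The Stationary States}

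Let
\[
\cF(U)=U-J*f(U)-\varepsilon\,\Gamma*(\Gamma*f(U))^r .
\]
We choose $\varepsilon$ last, so small that the extra layer contributes less than $\delta$ to each estimate. Let $\cL_V$ be the derivative of $\cF$ at $V$. The operator $\cL_V(q)=e^{-\ii q\cdot x}\cL_Ve^{\ii q\cdot x}$ is obtained by replacing $D$ with $D+q$ in each convolution.

Along with $V$ we seek an $n\times2$ array $Y$ of functions on $\T^n$. It describes the distortion $Y\cdot\nabla\phi=\sum Y_{i\mu}\partial_{x_\mu}\phi_i$ caused by a nonuniform shift $\phi$. Define
\begin{align}
F_0&=\cF(V),\qquad F_1=\cL_VY-\ii\,\nabla_q\cL_V(0)\,\partial V,\\
\Xi(q)&=\bigl[\cL_V(q)-\cL_V-q\cdot\nabla_q\cL_V(0)\bigr]\partial V+\ii\bigl[\cL_V(q)-\cL_V\bigr]Yq,\\
\Lambda h&=\partial V\cdot Ph+Y\cdot\nabla Ph+Qh,\qquad \cR h=\Xi(D)\cdot Ph+\cL_VQh .
\end{align}
Here $\Xi(D)$ sends $e^{\ii q\cdot x}$ to $\Xi(q)e^{\ii q\cdot x}$. Since $\cF$ commutes with shifts of $\theta$, we have $\cL_V\partial V=\partial F_0$. Hence $\cL_V(q)(\partial V+\ii Yq)=\partial F_0+\ii F_1q+\Xi(q)$, which gives
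\begin{equation}
\cL_V\Lambda h=\partial F_0\cdot Ph+F_1\cdot\nabla Ph+\cR h .
\label{eq:key}
\end{equation}

\begin{lemma}\label{lem:close}
For large $\ell$, the pair $(V^0,0)$ has $\|F_0\|_{\sigma_0}+\|F_1\|_{\sigma_0}\le C\delta$. If $0<\sigma\le\sigma_0$ and
\begin{equation}
\|V-V^0\|_\sigma+\|\partial V-\partial V^0\|_\sigma+\|Y\|_\sigma\le\delta'
\label{eq:near}
\end{equation}
with $\delta'$ small, then $\|(\cR-\cL^0)h\|\le C(\delta+\delta')[h]$, both on $\cB$ and from $Z_\sigma$ to $\cA_\sigma$.
\end{lemma}

\begin{proof}
First take $\hat J=j$, $\varepsilon=0$ and $(V,Y)=(V^0,0)$. The $m$th coefficients of $F_0$, $F_1$ and $\Xi(q)$ are
\[
V^0_m-j(k_m)\rho_m,\qquad \ii\,\psi_m\nabla j(k_m)^{\mathsf T},\qquad
-\bigl[j(k_m+q)-j(k_m)-q\cdot\nabla j(k_m)\bigr]\psi_m .
\]
For $m\in S$ the first two vanish, and the third is the coefficient of $\sL(q)\partial V^0$. For fixed $m\notin S$ and $|q|\le1$, all three vanish when $\ell$ is large, by (G1). The remaining terms are tails of convergent series. They contribute $o(1)$, $o(1)$ and $o(1)|q|^2$, respectively. With Eq.~(\ref{eq:T0}) for the term $Qh$, this proves the claims in this case.

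Changing $j$ to $\hat J$ and restoring $\varepsilon$ changes $F_0$ and $F_1$ by at most $C\delta$. These changes, together with that of $(V,Y)$, alter $\cL_V$ by at most $C(\delta+\delta')$. By Taylor's formula they alter $\Xi(q)$ by at most $C(\delta+\delta')|q|^2$.
\end{proof}

Fix $\delta'$ so small that, for $\delta\le\delta'$, Lemma~\ref{lem:lin}(ii) remains true with $\cR$ in place of $\cL^0$. Suppose that $V$ and $Y$ are real and even and satisfy (\ref{eq:near}). Then $F_0$ and $F_1$ are real and even, and $\Lambda$ and $\cR$ commute with conjugation and with $\theta\mapsto-\theta$.

For real even $F\in\cA_\sigma$, solve $\cR h+\lambda\cdot\partial V^0=F$. Since $\partial V^0$ is odd, uniqueness shows that $\lambda=0$ and that $h$ is real and even. Put $\cG F=\Lambda h$ and $e=\|F_0\|_\sigma+\|F_1\|_\sigma$. By Eqs.~(\ref{eq:loss}) and (\ref{eq:key}),
\begin{equation}
\|\cG F\|_{\sigma-\eta}\le C\eta^{-2n}\|F\|_\sigma,\qquad
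\|\cL_V\cG F-F\|_{\sigma-\eta}\le C\eta^{-2n-1}e\,\|F\|_\sigma .
\label{eq:approx}
\end{equation}

One Newton step replaces $(V,Y)$ by $(V+v,Y+y)$, where
\[
v=-\cG F_0,\qquad \tilde F_1=F_1(V+v,Y),\qquad y=-\cG\tilde F_1 .
\]
The functions $v$, $\partial v$ and $\tilde F_1$ have norm at most $C\eta^{-2n-1}e$ in $\cA_{\sigma-2\eta}$. Hence $\|y\|_{\sigma-3\eta}\le C\eta^{-4n-1}e$. The new errors are
\[
(F_0+\cL_Vv)+O(\|v\|^2)\qquad\text{and}\qquad(\tilde F_1+\cL_Vy)+(\cL_{V+v}-\cL_V)y .
\]
By Eq.~(\ref{eq:approx}), their total norm in $\cA_{\sigma-3\eta}$ is at most $C\eta^{-7n}e^2$.

Start from $(V^0,0)$ at width $\sigma_0$, and use $\eta_i=2^{-i}\sigma_0/12$ at step $i\ge0$. We have $e_0\le C\delta$. For small $\delta_*$, induction gives $e_i\le2^{-8ni}e_0$. The increments then sum to at most $Ce_0$, so (\ref{eq:near}) holds at every step. The limit is a real even pair with
\begin{equation}
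F_0=F_1=0,
\label{eq:exact}
\end{equation}
which satisfies (\ref{eq:near}) at width $\sigma_0/2$ with $C\delta$ in place of $\delta'$.

Thus $V(\theta-z)$ is stationary for every $z\in\T^n$. The $\partial_iV$ are independent, so these states form an embedded $n$-torus $\cM$. If $V$ is close enough to a given stable bump, the indices of its nonzero Fourier coefficients generate $\Z^n$, and different $z$ give different states.

For robustness, first construct $(V,Y)$ with $\varepsilon=0$. With the extra layer switched on, this pair has error $O(\varepsilon)$. Restarting the iteration at width $\sigma_0/2$ gives an exact pair at distance $O(\varepsilon)$, as required.

\subsection{Stability of the Stationary States}\label{sec:stab}

For small complex $h\in\cB$, put $\phi=Ph$ and
\begin{equation}
\cU(h)=\{V,Y\}+Qh,\qquad\text{where}\quad\{A,B\}=A(\theta+\phi)+B(\theta+\phi)\cdot\nabla\phi .
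\end{equation}
Here $A(\theta+\phi)=\sum A_me^{\ii m\cdot\theta}e^{\ii m\cdot\phi}$, which converges in $\cB$ for analytic $A$ and small $\phi$. The map $\cU$ is holomorphic, and $\cU'(0)=\Lambda=1+O(\delta)$. It is therefore a change of coordinates near the state $V(\theta)$.

We claim that $\|\cF(\cU(h))\|\le C[h]$ on a fixed ball. The Cauchy--Schwarz inequality gives $\|\nabla\phi\|^2\le C\|\phi\|\,\|\Delta\phi\|$. Consequently
\[
\|\Delta e^{\ii m\cdot\phi}\|+\|\nabla(e^{\ii m\cdot\phi}\nabla\phi)\|\le C(1+|m|^2)e^{|m|\|\phi\|}\|\Delta\phi\| .
\]
On the $m$th term of $\{A,B\}$, a multiplier $b(D)$ acts on the factor following $e^{\ii m\cdot\theta}$ as $b(k_m+D)$. Suppose $b$ has two bounded derivatives. Expand it about $k_m$, to first order for $A$ and to zeroth order for $B$. This gives the first rule below, and Taylor's formula gives the second:
\begin{align*}
b(D)\{A,B\}&=\bigl\{b(D)A,\ b(D)B-\ii(\nabla b)(D)\,\partial A\bigr\}+O(\|\Delta\phi\|),\\
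f(\{A,B\})&=\{f(A),\ f'(A)B\}+O(\|\Delta\phi\|).
\end{align*}
The second rule also holds with a power in place of $f$. Composing these rules yields $\cF(\{V,Y\})=\{F_0,F_1\}+O(\|\Delta\phi\|)$. The claim follows from Eq.~(\ref{eq:exact}), since adding $Qh$ changes $\cF$ by $O(\|Qh\|)$.

By Eq.~(\ref{eq:key}), the derivative of $\cF\circ\cU$ at 0 is $\cR$. The holomorphic function $\xi\mapsto\cF(\cU(\xi h))/\xi$ is bounded by $C[h]$ for $|\xi|\le(C\|h\|)^{-1}$. The Schwarz lemma therefore gives
\[
\|\cF(\cU(h))-\cR h\|\le C\|h\|\,[h].
\]
In the new coordinates the dynamics is $\cU'(h)h_t+\cF(\cU(h))=I^{\rm ext}$. By Lemma~\ref{lem:close} it takes the form
\[
h_t+\cL^0h=I^{\rm ext}+O\bigl((\delta+\|h\|)(\|h_t\|+[h])\bigr).
\]
While $\|h\|$ is small, the last term can be absorbed in Lemma~\ref{lem:lin}(i), provided $\delta_*$ is small. We obtain
\begin{equation}
\sup_t\|h\|+\int\bigl(\|h_t\|+[h]\bigr)dt\le C\Bigl(\|h(0)\|+\int\|I^{\rm ext}\|\,dt\Bigr).
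\label{eq:stab}
\end{equation}
If the right side is small, a continuity argument shows that $h$ stays small, so that Eq.~(\ref{eq:stab}) holds for all time. Since $h_t$ is integrable, $h$ converges in $\cB$. Since $[h]$ is integrable, the limit has $Qh=0$ and constant $Ph$. For real data, $U$ therefore converges to a point of $\cM$.

Translations of the plane are isometries of $\cB$ and preserve the equation. By (G3), the translates of $V(\theta)$ are dense in $\cM$, so the result holds uniformly along $\cM$. This proves Proposition~\ref{prop}. \qed

Estimate (\ref{eq:stab}) holds for complex data, on which the solution depends holomorphically. Cauchy's estimate then gives a radius $\varrho>0$ with the following property. If two solutions start within $\varrho$ of the same point of $\cM$, and their inputs $I$ and $\tilde I$ have $\int\|I\|,\int\|\tilde I\|\le\varrho$ on a time interval, then on that interval
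\begin{equation}
\sup_t\|U-\tilde U\|\le C\Bigl(\|U(0)-\tilde U(0)\|+\int\|I-\tilde I\|\,dt\Bigr).
\label{eq:lip}
\end{equation}

\subsection{Using Couplings Cut Off at a Finite Distance}

We now prove Theorem~\ref{th:fold}. After rescaling, the coupling (\ref{eq:cut}) has $\hat J(p)=\sum_mw_m\hat E(p-k_m)$. Choose $\sigma_0$ so small that $W\in\cA_{4\sigma_0}$ and $V_*$ satisfies the bounds required of $V^0$ in (H0). For large $N$, put
\[
S=\{|s|\le N\},\qquad R=N,\qquad \gamma(q)=\hat E(q)\chi(q/N),\qquad j(p)=\sum_{s\in S}w_s\gamma(p-k_s).
\]
Then $\|\hat J-j\|_{C^2}\to0$ as $N\to\infty$, uniformly in $\ell$.

The operator $T$ is compact on $\cA_{2\sigma_0}$, and the kernel of $1-T$ consists of odd functions. The implicit function theorem, applied to real even functions, gives stationary states $V^0$ of the truncated coupling with $V^0\to V_*$ in $\cA_{2\sigma_0}$. The corresponding operators $T_N$ converge to $T$ in norm, so $V^0$ is a stable bump for large $N$.

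We check the hypotheses with $C_0$ independent of $N$. This is clear for (H0), and (H2) holds because $\Omega_1$ is empty. For (H1), note that
\[
\sL(q)=1-\gamma(q)T_N,\qquad 0\le\gamma\le1,\qquad 1-\gamma(q)\ge C^{-1}\min(|q|^2,1).
\]
We have $T_N\Pi=\Pi T_N=\Pi$. The operators $T'=T_N-\Pi$ converge in norm on $\cA_0$ to a compact operator whose spectrum is real and less than 1. Hence $\|e^{tT'}\|\le Ce^{(1-b)t}$ for some $b\in(0,1)$, uniformly in large $N$. The formula
\[
e^{-t\sL(q)}=e^{-t(1-\gamma)}\Pi+e^{-t}e^{t\gamma T'}(1-\Pi)
\]
now gives the integral bound in (H1). Integrating $e^{-t}e^{t\gamma T'}$ also bounds $(1-\gamma T')^{-1}$ on $\cA_0$.

For the first part of (H1), use
\[
(1-\gamma)\Pi a=\Pi\sL(q)a,\qquad a-\Pi a=(1-\gamma T')^{-1}(1-\Pi)\sL(q)a .
\]
It remains to bound these operators in the weighted norms. The entries of $T_N$ satisfy $|w_sc_{s-s'}|\le Ce^{-2\sigma_0(|s|+|s'|)}$. Thus $T_N$, and likewise $\Pi$ and $T'$, are bounded from $\cA_{-\sigma_0}$ to $\cA_{\sigma_0}$. So is
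\[
(1-\gamma T')^{-1}-1=\gamma T'+\gamma^2T'(1-\gamma T')^{-1}T'.
\]
The weights in (H1) lie between $e^{\sigma|l|}e^{-\sigma_0|s|}$ and $e^{\sigma|l|}e^{\sigma_0|s|}$, so these bounds suffice.

The threshold $\delta_*$ is therefore independent of $N$. Given $\delta\le\delta_*$, choose $N$ so that $\|\hat J-j\|_{C^2}$ and $\|V^0-V_*\|_{\sigma_0}$ are at most $\delta/2$. For all large $\ell$, Proposition~\ref{prop} applies to $J$ and to nearby even couplings, and gives $\|V-V_*\|_{\sigma_0/2}\le C\delta$. Letting $\delta$ decrease slowly with $\ell$ completes the proof. \qed

\subsection{Using Rotationally Invariant Couplings}

A rotationally invariant coupling amplifies the whole circle through each $k_s$, so the pattern must suppress waves in all other directions. We achieve this with a narrow bump, and show that only few unwanted waves can reinforce each other.

For $n\ge2$, consider the four directions $e_1$, $e_2$, $e_1+e_2$ and $e_1-e_2$ in $\Z^n$. Call a subset of $\Z^n$ \emph{thin} if it is a union of four sets, one for each direction, each meeting every line of its direction in at most four points. A subset of a line is thin. A thin set has at most $C_n(1+t)^{n-1}$ points with $|l|\le t$.

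\begin{lemma}\label{lem:thin}
Let $n\ge2$ and $p\in\R^2\setminus K^{\mathsf T}\Z^n$. Then the set
\[
\Theta=\{l\in\Z^n:\ |p+\kappa_l|=|\kappa_m|\text{ for some }m\in\Z^n\}
\]
is thin.
\end{lemma}

\begin{proof}
Fix $l\in\Theta$, and put $p'=p+\kappa_l$. Then $|p'|=|\kappa_a|$ for some $a\ne0$. Let $d$ be one of the four directions, not parallel to $a$, and suppose that the line $l+\Z d$ contains five points of $\Theta$. For five integers $t$ we have
\[
|\kappa_{m(t)}|^2=|\kappa_a|^2+2t\,p'\cdot\kappa_d+t^2|\kappa_d|^2 .
\]
One nonzero value of $t$ shows that $2p'\cdot\kappa_d=\mathrm{tr}(K^{\mathsf T}BK)$ for a rational symmetric $B$. By (G1), at all five values,
\[
m(t)m(t)^{\mathsf T}=aa^{\mathsf T}+tB+t^2dd^{\mathsf T}.
\]
The $2\times2$ minors of the right side have degree at most four in $t$, so they vanish identically.

Use coordinates in a basis beginning with $a,d$. The identity $(1+tB_{11})(tB_{22}+t^2)=t^2B_{12}^2$ gives $B_{11}=B_{22}=0$ and $B_{12}=\pm1$. For $i\ge3$, the identity $tB_{ii}=t^2B_{1i}^2$ gives $B_{ii}=0$, and the principal minors then show that the $i$th row vanishes. Thus $B=\pm(ad^{\mathsf T}+da^{\mathsf T})$, and $p'\cdot\kappa_d=\pm\kappa_a\cdot\kappa_d$.

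Suppose that all four lines through $l$ contained five points of $\Theta$. At least three of the directions are not parallel to $a$, and two of these give the same sign. By (G2), $p'=\pm\kappa_a$, contrary to the assumption on $p$. Each $l\in\Theta$ therefore lies on one of its four lines with at most four points of $\Theta$. Grouping the points by this direction proves the lemma.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $f$ be logistic and $n\ge1$. For some $N\ge2$ there is an even coupling with frequencies in $S=\{s:\max|s_i|<N\}$ that has a stable bump $V^0$, with $w_0<0$ and with $w_s,\rho_s>0$ for $s\in S\setminus\{0\}$. If $n\ge2$, we can also arrange that $w_*=\max_{s\ne0}w_s$ satisfies
\begin{equation}
w_*\sum_{l\in\Theta}|c_l|\le\tfrac14\qquad\text{for every thin set }\Theta .
\label{eq:thin}
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants depend only on $n$. Let $N$ be large, let $H=(\ln N)^2$, and put
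\[
G(\theta)=\prod_{i=1}^n\Bigl(\frac{\sin(N\theta_i/2)}{N\sin(\theta_i/2)}\Bigr)^2,\qquad V^0=HG-b .
\]
The coefficients $G_s=N^{-n}\prod(1-|s_i|/N)$, $s\in S$, are positive and sum to 1. On $[-\pi,\pi]^n$, the function $1-G$ is bounded above and below by constant multiples of $\min(1,N^2|\theta|^2)$. In particular $V^0$ has a unique maximum, so no nonzero translation fixes it.

Let $\mathbb E$ denote expectation for the density $\nu=e^{HG}/\langle e^{HG}\rangle$. Since $\langle e^{-H(1-G)}\rangle\ge C^{-1}(N\sqrt H)^{-n}$, splitting the integral at $N|\theta|=1$ gives
\begin{equation}
\mathbb E(N|\theta|)^4\le CH^{-2}+CN^{n+4}H^{n/2}e^{-H/C}\le C'H^{-2}.
\label{eq:moment}
\end{equation}
Hence $\nu_s=\mathbb E\cos(s\cdot\theta)\ge1/2$ on $S$.

Now fix $N$ and let $b\to\infty$. Both $\rho/\rho_0$ and $c/\rho_0$ tend to $\nu$ in $\cA_0$, so $\rho_s>0$ on $S$. Define $w_s=V^0_s/\rho_s$, which makes $V^0$ stationary. Then $\rho_0w_0\to-\infty$, while for $s\ne0$,
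\[
\rho_0w_s\to\omega_s=HG_s/\nu_s\in(0,2HG_s].
\]

Eigenfunctions with nonzero eigenvalue lie in $\mathbb C^S$. For stability it therefore suffices that the form
\[
\rho_0^{-1}\Bigl(\langle c|h|^2\rangle-\sum_{s\in S}w_s|(ch)_s|^2\Bigr)
\]
be positive definite on $\{h\in\mathbb C^S:\mathbb E(\theta h)=0\}$, which has codimension at most $n$. Suppose this fails along a sequence $b\to\infty$, and take a limit $h\neq0$ of unit vectors at which the form is not positive. Since $\rho_0w_0\to-\infty$, this limit satisfies $\mathbb Eh=0$ and
\[
\mathbb E|h|^2\le\sum_{s\ne0}\omega_s\bigl|\mathbb E\,h\,(e^{-\ii s\cdot\theta}-1+\ii s\cdot\theta)\bigr|^2\le 2H\cdot CH^{-2}\,\mathbb E|h|^2 .
\]
The last step uses the Cauchy--Schwarz inequality and Eq.~(\ref{eq:moment}). For large $N$ this is a contradiction.

Finally, moving each $\theta_i$ by $\pm\ii/(NH)$ changes $HG$ by at most $H(e^{n/H}-1)\le2n$. Shifting the contour gives $|\nu_l|\le e^{2n}e^{-|l|/(NH)}$. For every thin set,
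\[
\max_{s\neq0}\omega_s\sum_{l\in\Theta}|\nu_l|\le2HN^{-n}\cdot C(NH)^{n-1}=2CH^n/N .
\]
Choosing $N$ large and then $b$ large gives Eq.~(\ref{eq:thin}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
Take the network of Lemma~\ref{lem:bump}, and write $\hat\kappa_s=\kappa_s/|\kappa_s|$. By (G2) we can fix $R\ge2$ with the following property:
\begin{equation}
\text{for each unit vector }u,\ \ \{s\in S\setminus\{0\}:|\hat\kappa_s\cdot u|\le3/R\}\ \text{ lies on a line.}
\label{eq:line}
\end{equation}
Choose an even $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=1$ and $0\le\beta(t)\le1-t^2$ on $(-1,1)$. Define the radial multiplier
\[
j(p)=w_0\,\chi(p/R)+\tfrac12\sum_{s\in S\setminus\{0\}}w_s\,\beta(|p|-|k_s|).
\]
By (G1), the annuli belonging to different pairs $\pm s$ move apart as $\ell\to\infty$. We thus have a reference network, and (H0) holds for small $\sigma_0$. Constants may now depend on $V^0$, $S$ and $R$. For $s\ne0$ and $q=o(\ell)$, put
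\[
t_s=|k_s+q|-|k_s|=\hat\kappa_s\cdot q+O(|q|^2/\ell).
\]

\emph{Verification of (H1).} For $|q|\le R/2$ we have $1-\beta(t_s)\ge t_s^2/R^2$, so
\[
(a,\sL(q)a)\ge(a,\sL(0)a)+R^{-2}\sum_{s\ne0}w_st_s^2\,|(\sC a)_s|^2 .
\]
For each unit vector $u$, the form $(a,\sL(0)a)+\sum_{s\ne0}w_s(\hat\kappa_s\cdot u)^2|(\sC a)_s|^2$ is positive definite. Indeed, a null vector has the form $a=\lambda\cdot\partial V^0$, for which $(\sC a)_s=\ii(\lambda\cdot s)\rho_s$. The quadratic form $(\lambda\cdot s)(Ku\cdot s)$ then vanishes on $S$, hence identically. Since $K$ has rank two, $Ku\ne0$, and so $\lambda=0$. Compactness in $u$ gives, for large $\ell$,
\begin{equation}
(a,\sL(q)a)\ge C^{-1}|q|^2(a,a).
\label{eq:coer}
\end{equation}

For $R/2\le|q|\le R$ we have $j(q)\le0$. By (\ref{eq:line}), the $s\ne0$ with $j(k_s+q)\ne0$ lie on a line. By Eq.~(\ref{eq:thin}), the corresponding principal submatrix of $\sC$ has norm at most $1/(4w_*)$. Hence $(a,\sL(q)a)\ge\frac34(a,a)$, and Eq.~(\ref{eq:coer}) holds for all $|q|\le R$.

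The norms in (H1), divided by $e^{\sigma|l|}$, are uniformly equivalent on the fixed space $\mathbb C^S$. Thus $|q|^2|a|\le C|\sL(q)a|$. Since $\sL(q)-\sL(0)=O(|q|^2)$, we also have
\[
|a-\Pi a|\le C|\sL(0)a|\le C'|\sL(q)a|.
\]
The integral bound follows by diagonalizing $\sL(q)$, because $\int_0^\infty\mu e^{-\mu t}dt\le1$ for each eigenvalue $\mu\ge0$.

\emph{Verification of (H2).} Choose $\sigma_0$ small and $L$ large, so that
\[
w_*\sum_l|c_l|(e^{\sigma_0|l|}-1)\le\tfrac18,\qquad w_*\sum_{|l|>L}|c_l|\le\tfrac18 .
\]
On $\Omega_1$ we have $|j|\le w_*$. By Eq.~(\ref{eq:thin}), it suffices to show that $\{|l|\le L:p+k_l\in\Omega_1\}$ is thin for every $p\in\Omega_1$ when $\ell$ is large.

Otherwise there are sequences $\ell\to\infty$ and $p\in\Omega_1$ along which this set is a fixed set $\Theta\ni0$ that is not thin, and $p/\ell\to p_*$. For $l\in\Theta$, the number $|p_*+\kappa_l|$ is one of the radii $|\kappa_m|$ with $m\in S\setminus\{0\}$. Lemma~\ref{lem:thin} forces $p_*=\kappa_s$ for some $s\in\Z^n$, and (G1) gives $s+\Theta\subset S\setminus\{0\}$.

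The vector $q=p-k_s$ then satisfies $|q|>R$ and $q=o(\ell)$, and $|t_{s+l}|\le1$ for $l\in\Theta$. Therefore $|\hat\kappa_{s+l}\cdot q|/|q|\le1/R+o(1)$. By (\ref{eq:line}), $\Theta$ lies on a line and is thin, a contradiction.

Fix a small $\delta$ and a large $\ell$ as in Proposition~\ref{prop}. The inverse Fourier transform of $j$ is a radial Schwartz function. Multiplying it by $\chi(x/L')$ with $L'$ large gives a radial $J\in C_c^\infty$ with $\|\hat J-j\|_{C^2}\le\delta/2$. The proposition applies to $J$ and to nearby even couplings. Undoing the rescaling completes the proof.
\end{proof}

\section{Responses of the Network}

\subsection{Reaction to a Changing Stimulus}

We prove Theorem~\ref{th:track}, in the rescaled variables and with $\varepsilon=0$. By Lemmas \ref{lem:lin} and \ref{lem:close}, the map $(h,\lambda)\mapsto\cR h+\lambda\cdot\partial V$ is invertible at width $\sigma_0/4$. By Eqs.~(\ref{eq:key}) and (\ref{eq:exact}), $\cL_V\Lambda=\cR$. We can therefore solve
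\begin{equation}
\cL_VV_1+\lambda\cdot\partial V=V(\cdot-\zeta),
\label{eq:cell}
\end{equation}
with $V_1=\Lambda h\in\cA_{\sigma_0/8}$ depending smoothly on $\zeta\in\T^n$.

Since $J$ is even and $\cL_V\partial V=0$, we have $\langle f'(V)\,\partial V\,\cL_VV_1\rangle=0$. Multiply Eq.~(\ref{eq:cell}) by $f'(V)\partial V$ and take the mean. This gives $\lambda=g(-\zeta)=-g(\zeta)$, because $V$ is even. Now put
\[
\tilde U=(V+\alpha V_1)(\theta-z),\qquad \zeta=z_0-z,
\]
with $z$ and $z_0$ evaluated at $\alpha t$. Between the jumps of $z_0$, Eq.~(\ref{eq:cell}) and $\dot z=-\lambda$ give
\[
\partial_t\tilde U+\cF(\tilde U)=I^{\rm ext}+O(\alpha^2).
\]
The jumps of $\tilde U$, and its initial distance from $U$, are $O(\alpha)$.

Divide $[0,t_1/\alpha]$ into intervals with no interior jump, on each of which $\int\|I^{\rm ext}\|\,dt\le\varrho/2$. Their number is bounded independently of $\alpha$. On each interval the inputs of $U$ and $\tilde U$ differ by $O(\alpha)$ in time integral. Applying Eq.~(\ref{eq:lip}) to the intervals in turn gives $\|U-\tilde U\|=O(\alpha)$ throughout. \qed

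The function $g$ is odd and $g'(0)$ is the identity. In the original time variable, the tracking law is therefore
\begin{equation}
\frac{dz}{dt}=\alpha(z_0-z)+O(\alpha|z_0-z|^3).
\label{eq:law}
\end{equation}
This agrees with the short-distance limit of the law derived in \cite{Fung09}. It holds at the same rate in all $n$ directions, although at most two independent directions correspond to translations of the sheet.

\subsection{Reaction to a Weak Additional Layer}

We prove Theorem~\ref{th:conv}. Let $\cM$ be a robust continuous attractor and let $u\in\cM$.

\emph{The states are almost periodic.} The translates of $u$ are stationary and depend continuously on the displacement in $\cB$. A stationary state near $\cM$ must belong to $\cM$. The set of displacements for which the translate lies in $\cM$ is thus open and closed, so it is all of $\R^2$. Since $\cM$ is compact, $u$ is almost periodic by Bochner's criterion. Subtracting the atomic part of its Fourier measure leaves an almost periodic function with no nonzero Fourier coefficient, which must vanish. Hence $u=\sum u_ke^{\ii k\cdot x}$ with $\sum|u_k|<\infty$.

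By the Wiener--L\'evy theorem \cite{Rudin62}, a function analytic near the closure of the range of such a series maps it to another such series. So $\rho=f(u)=\sum\rho_ke^{\ii k\cdot x}$ converges absolutely. The holomorphic functional calculus also makes $f(u+h)$ analytic in small $h\in\cB$.

\emph{Robustness fixes all moments.} For $h\in\cB$, let $\langle h\rangle$ be the mass of its Fourier measure at 0. Convolution with an even kernel is symmetric for the pairing $\langle h_1h_2\rangle$. If $v$ is tangent to $\cM$ at $u$, then $v=J*(f'(u)v)$. Hence
\[
\bigl\langle f'(u)v\,\bigl(h-J*(f'(u)h)\bigr)\bigr\rangle=0\qquad\text{for all }h\in\cB .
\]
Let $u+h$, with $h=O(\varepsilon)$, be stationary for Eq.~(\ref{eq:layer}). Pairing its equation with $f'(u)v$ gives
\[
\varepsilon\,\bigl\langle\bigl(\Gamma*(f'(u)v)\bigr)(\Gamma*\rho)^r\bigr\rangle=O(\varepsilon^2).
\]
Thus $\langle(\Gamma*\rho)^{r+1}\rangle$ has zero derivative along $\cM$, and is constant on $\cM$.

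Given finitely many wave vectors $k_i$ and real numbers $t_i$, take
\[
\Gamma(x)=L^{-2}E(x/L)\sum_it_i\cos(k_i\cdot x),
\]
where $E\in C_c^\infty$ is an even probability density. As $L\to\infty$, $\Gamma*\rho$ converges in $\cB$ to $\sum_it_i\,\mathrm{Re}(\rho_{k_i}e^{\ii k_i\cdot x})$. By polarization in the $t_i$, the mean of every monomial of degree at least two in the functions $\mathrm{Re}(\rho_ke^{\ii k\cdot x})$ is constant on $\cM$. Degree two shows that each $|\rho_k|$ is constant, and so is the real number $\rho_0$ by continuity. The mean of every polynomial in these functions is therefore constant.

\emph{The moments fix the pattern up to its phases.} Join $u$ to any $u'\in\cM$ by a path parametrized by $[0,1]$. For each $k\neq0$ with $\rho_k\ne0$, choose a continuous argument $\vartheta_k$ of $\rho_k$ along the path. Among these $k$, select a basis of their span over $\mathbb Q$. Each such $k$ satisfies a relation $mk=\sum_{i=1}^dm_ik_i$, with distinct basis vectors $k_i$ and nonzero integers $m,m_i$. Independence of the $k_i$ gives
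\[
\Bigl\langle\cos\bigl(m(k\cdot x+\vartheta_k)\bigr)\prod_{i=1}^d\cos\bigl(m_i(k_i\cdot x+\vartheta_{k_i})\bigr)\Bigr\rangle
=2^{-d}\cos\Bigl(m\vartheta_k-\sum_im_i\vartheta_{k_i}\Bigr).
\]
Expressed through Chebyshev polynomials, the left side is one of the constant means found above. By continuity, $m\vartheta_k-\sum m_i\vartheta_{k_i}$ is constant along the path. Hence $k\mapsto\vartheta_k(1)-\vartheta_k(0)$ extends to a $\mathbb Q$-linear map.

Let $\mathcal K$ be the discrete group generated by the $k$ with $u_k\ne0$. Since $u_k=\hat J(k)\rho_k$, we have shown that
\[
u'=\sum_k\xi(k)\,u_ke^{\ii k\cdot x}
\]
for a character $\xi$ of $\mathcal K$. Conversely, by Kronecker's theorem every character is a pointwise limit of characters $k\mapsto e^{\ii k\cdot y}$. Every such sum is therefore a limit of translates of $u$, and lies in $\cM$.

This correspondence is a continuous bijection from the compact dual group of $\mathcal K$ onto $\cM$, hence a homeomorphism. A compact group that is a topological manifold is a Lie group \cite{Neumann33}. Being connected and abelian, the dual group is $\T^n$, and so $\mathcal K\cong\Z^n$. Taking a basis of $\mathcal K$ as the rows of $K$ gives Eq.~(\ref{eq:M}). \qed

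\section{Conclusion and Discussion}

A single homogeneous sheet with couplings of finite range can hold a continuous attractor of any dimension. The wiring rule in Theorem~\ref{th:fold} is simple: preferred stimuli vary linearly across the sheet, and nearby neurons are coupled according to the difference of their preferences. The interference anticipated in \cite{Fung09} is present, in the form of high harmonics whose wave vectors nearly coincide with those of the bump. It deforms the tuning curves slightly, but causes no drift. The two translations of the plane protect all $n$ directions because their orbit is dense in the attractor. By Eq.~(\ref{eq:law}), the $n$ components of a nearby stimulus are tracked independently to leading order.

The restriction that remains is topological. A compact attractor that is robust in our sense must be a torus, so a homogeneous sheet with symmetric couplings cannot robustly store a sphere or $SO(3)$. A toroidal code has been reported for three-dimensional head direction in bats \cite{Finkelstein15}, although our results do not show that this circuit uses the mechanism described here. Theorem~\ref{th:conv} does not concern finely tuned or heterogeneous networks, or noncompact families such as the translates of one localized bump.

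The analysis has several limits. The sheet is infinite and its neurons form a continuum. The couplings extend over many wavelengths of the pattern, and we have not estimated the shortest range that suffices. The rotationally invariant couplings oscillate, unlike a Mexican hat. Stability is local, is measured in $\cB$, and comes without a uniform rate. Finally, inhibition enters through the coupling, so the divisive normalization of \cite{Fung09} is not covered. A natural next question is how the drift on a finite sheet depends on its size and on the range of its couplings.

\end{document}
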